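\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\spn}{span}

\title{Oblivious embeddings for the full spectrum of Gaussian and radial kernel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections and random features compress data for kernel methods without looking at it first. In high dimensions, their known guarantees for the Gaussian kernel require a ridge or an additive error, and so say nothing about the small eigenvalues of the kernel matrix. We study embeddings that preserve the full spectrum within a factor $1\pm\eps$. We show that a random linear map does so for every set of $n$ points if and only if it is a Johnson--Lindenstrauss map with distortion of order $\eps/n$, up to a polynomial factor in the failure probability. Such a map preserves all radial kernels, at all bandwidths, simultaneously. For arbitrarily many points with statistical dimension at most $s$, and failure probability $\delta\le 1/s$, the optimal number of linear measurements, uniformly over ridges $\lambda\ge0$, is $\Theta(s^2\eps^{-2}\log\delta^{-1})$. We also construct an oblivious subspace embedding for the Gaussian kernel that has $O(s/\eps^2)$ features, succeeds with constant probability, and is evaluated in time $O(\nnz(x))+\mathrm{poly}(s/\eps)$. None of these bounds involves the radius, the conditioning, the ridge or the ambient dimension. The proofs rest on an extrapolation formula from equispaced samples of exponential sums, combined with a Gaussian window.
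\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel matrices underlie Gaussian process regression \cite{RW}, two-sample testing \cite{Gretton} and many other learning methods. An \emph{oblivious embedding} replaces each data point by a short vector, using a random map drawn before the data are seen. It can therefore be applied in one pass, or on separate machines. Its quality is commonly measured by comparing the resulting matrix $\tilde K$ with the kernel matrix $K$ through
\begin{equation}\label{eq:spectral}
-\eps(K+\lambda I)\preceq \tilde K-K\preceq \eps(K+\lambda I).
\end{equation}
The case $\lambda=0$ is called a \emph{subspace embedding}. It is available for the linear kernel \cite{Sarlos,CW} and for polynomial kernels \cite{ANW,Ahle}. It is the guarantee that noise-free regression and relative-error kernel distances need, because both depend on arbitrarily small eigenvalues. In their study of radial kernels, Musco and Woodruff \cite{MW} single out the problem of finding efficient kernel subspace embeddings that approximate the full spectrum.

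In this paper we solve that problem for the Gaussian kernel. For linear maps of the data we treat all radial kernels, and we determine which maps work and how many dimensions they need.

The case $\lambda>0$ has an extensive literature. On $N$ points, the random Fourier features of \cite{RR} require about $N/\lambda$ samples in the worst case \cite{AKM}. The modified features of \cite{AKM} have a cost exponential in the dimension. Ahle et al.\ \cite{Ahle} removed that exponential dependence. For data of radius $r$ and statistical dimension $s_\lambda$, they use $\tilde O(q^5s_\lambda/\eps^2)$ features, where $q=\Theta(r^2+\log(N/\eps\lambda))$. Later work \cite{WZ20,SWYZ,WZ22} improved the running time in several regimes. These methods truncate the Taylor series of the kernel at degree $q$, which is an additive error. On a line through the origin the truncated matrix has rank at most $q+1$, whereas $K$ has full rank. Nystr\"om sampling \cite{MM} applies to every kernel but is not oblivious, and the recent near-linear time Fourier features of \cite{MSW} address the approximation of individual entries.

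Much less is known about purely relative error. The case of two points is treated in \cite{CP,CJWW}. For the kernel distance between two point sets, Phillips and Tai \cite{PT} obtain relative error plus a small additive term, and their cost diverges as that term vanishes. Closest to our approach is the work of Erd\'elyi, Musco and Musco \cite{EMM}. They bound the leverage scores of exponential sums under a Gaussian weight independently of the frequencies, and use the bound to embed data on the real line. We work in arbitrary dimension, and we obtain \eqref{eq:spectral} for every $\lambda\geq0$ with
\[
\Theta(s^2\eps^{-2}\log\delta^{-1})\ \text{linear measurements}\qquad\text{or}\qquad O((s+\log\delta^{-1})\eps^{-2})\ \text{nonlinear features}.
\]
Here $s$ bounds the statistical dimension and $\delta\le1/s$ is the failure probability.

Our contributions to kernel approximation are the following.
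\begin{itemize}
\item We characterize the random linear maps that preserve the full spectrum of Gaussian kernel matrices, and show that they preserve every radial kernel at once.
\item We find the optimal number of linear measurements. It is quadratic in $s$, while for the linear kernel it is linear in $s$.
\item We give an oblivious subspace embedding for the Gaussian kernel that runs in input-sparsity time and makes no assumption on the data.
\end{itemize}
Two analytic facts proved along the way may be useful elsewhere.
\begin{itemize}
\item Under a Gaussian weight, the leverage distribution of $n$ exponentials is the law of a standard Gaussian vector plus a displacement of length at most $6\sqrt n$.
\item As the bandwidth runs over $(0,\infty)$, the angular part of this distribution stays close to one of polynomially many distributions.
\end{itemize}

Notation and background are collected in \S\ref{sec:prelim}. The three main theorems are stated in \S\ref{sec:results}, with their consequences in \S\ref{sec:ram} and a sketch of the argument in \S\ref{sec:outline}. They are proved in \S\ref{sec:pf1}, \S\ref{sec:pf2} and \S\ref{sec:pf3}. Remaining questions appear in \S\ref{sec:disc}, and the appendix proves a covering lemma.

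\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive universal constants that may change from line to line, and $A\lesssim B$ means $A\le CB$. We write $|x|$ for the Euclidean norm, $\nnz(x)$ for the number of nonzero entries of $x$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. Throughout, $0<\eps,\delta\le1/2$.

\paragraph{Gaussian measure.} The standard Gaussian measure, and also its density, is denoted by $\gamma$. The letter $g$ denotes a vector with law $\gamma$. For a function $f$, $\|f\|$ is the norm in the complex space $L^2(\gamma)$.

\paragraph{Model of computation.} Running times count exact real arithmetic operations and evaluations of sine and cosine, once the random map has been drawn.

\subsection{Kernel matrices and their embeddings}

A \emph{radial kernel} is a function
\[
\kappa(x)=\int_{[0,\infty)}e^{-t|x|^2/2}\,\mu(dt),
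\]
where $\mu$ is a probability measure other than the point mass at $0$. By Schoenberg's theorem \cite{Sch}, these are the nonconstant continuous radial functions with $\kappa(0)=1$ that are positive definite in every dimension. They include the Laplace, Mat\'ern and rational quadratic kernels. The \emph{Gaussian kernel} is $e^{-|x|^2/2}$.

Points $x_1,\dots,x_N\in\R^d$ with weights $\omega_i>0$ have the \emph{kernel matrix} $K_{ij}=\omega_i\omega_j\kappa(x_i-x_j)$. The weights equal one unless they are mentioned. For a matrix $P$, we write $K^P$ for the kernel matrix of the points $Px_i$ with the same weights. The \emph{statistical dimension} is $s_\lambda(K)=\tr K(K+\lambda I)^{-1}$ for $\lambda>0$, and $s_0(K)$ is the rank of $K$. We let $\dist_\lambda(\tilde K,K)$ be the least $\eps\ge0$ for which \eqref{eq:spectral} holds. Note that $\dist_0(K^P,K)$ does not depend on the weights.

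It is often convenient to use finitely supported signed measures $a=\sum_j\alpha_j\delta_{x_j}$, with the inner product
\[
\langle a,b\rangle=\iint\kappa(x-y)\,a(dx)\,b(dy).
\]
This form is strictly positive definite, because distinct exponentials are linearly independent. The matrix $K$ is the Gram matrix of the measures $a_i=\omega_i\delta_{x_i}$. We put $Pa=\sum_j\alpha_j\delta_{Px_j}$, and $z(a)=\sum_j\alpha_jz(x_j)$ for a vector-valued map $z$.

\subsection{Random matrices}\label{sec:rm}

A random matrix $P\in\R^{k\times d}$ is an \emph{$(\eta,\delta)$-JL map} if, for every fixed $x$,
\[
\Prob\big(\big||Px|^2-|x|^2\big|>\eta|x|^2\big)\le\delta.
\]
A \emph{Gaussian projection} has independent $N(0,1/k)$ entries. A \emph{CountSketch} has one random sign in each column, placed in a uniformly random row, independently over the columns. We use the following standard facts, in which $U\in\R^{d\times D}$ has orthonormal columns and $x>0$.
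\begin{itemize}
\item[(F1)] \cite{LM} $\Prob(|\chi_k^2-k|>2\sqrt{kx}+2x)\le2e^{-x}$.
\item[(F2)] \cite{DS} For a Gaussian projection with $k\ge D$, all singular values of $PU$ lie within $\sqrt{D/k}+\sqrt{2x/k}$ of $1$ with probability at least $1-2e^{-x}$.
\item[(F3)] \cite{CNW} Let $\|Y\|^2\le2$ and $\|Y\|_F^2\le3s$, with $s\ge1$. A Gaussian projection with $k\ge C(s+\log\delta^{-1})\eps^{-2}$ satisfies $\|Y^\top P^\top PY-Y^\top Y\|\le\eps$ with probability at least $1-\delta$.
\item[(F4)] \cite{NN} A CountSketch satisfies $\E\|U^\top P^\top PU-I\|_F^2\le2D^2/k$.
\item[(F5)] \cite{BLM} If $h$ is $L$-Lipschitz, then $\E e^{h(g)}\le e^{\E h(g)+L^2/2}$. If $A$ is symmetric and $\|A\|\le1/4$, then $\E e^{g^\top Ag}=\det(I-2A)^{-1/2}\le e^{\tr A+2\|A\|_F^2}$.
\end{itemize}

\section{Main results}\label{sec:results}

Our first theorem reduces the preservation of the full spectrum to the preservation of the length of one vector.

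\begin{theorem}[Characterization of full-spectrum embeddings]\label{thm:char}
Let $n\ge2$, and let $P\in\R^{k\times d}$ be a random matrix.
\begin{itemize}
\item[(a)] Suppose that $P$ is a $(c\eps/n,\delta/n^C)$-JL map, and fix any $n$ points of $\R^d$. With probability at least $1-\delta$,
\begin{equation}\label{eq:full}
(1-\eps)K\preceq K^P\preceq(1+\eps)K
\end{equation}
holds simultaneously for all radial kernels.
\item[(b)] Suppose that, for every choice of $n$ points, \eqref{eq:full} holds for the Gaussian kernel with probability at least $1-\delta$. Then $P$ is a $(4\eps/n,\delta)$-JL map.
\end{itemize}
\end{theorem}

Part (a) uses no other property of $P$. It applies, for example, to the sparse maps of \cite{KN} with $k=O(n^2\eps^{-2}\log(n/\delta))$. A map adapted to $n$ given points could of course use $n$ dimensions, but $P$ is drawn without seeing them. In the next theorem the number of points is unrestricted.

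\begin{theorem}[Optimal number of linear measurements]\label{thm:dim}
Let $s\ge2$ be an integer.
\begin{itemize}
\item[(a)] Let $P$ be a Gaussian projection with $k\ge Cs^2\eps^{-2}\log(s/\delta)$ rows. Fix any radial kernel, any finite set of weighted points, and any $\lambda\ge0$ with $s_\lambda(K)\le s$. Then $\dist_\lambda(K^P,K)\le\eps$ with probability at least $1-\delta$.
\item[(b)] Let $\delta\le1/16$ and $d\ge Cs^2\eps^{-2}\log\delta^{-1}$. Let $P\in\R^{k\times d}$ be any random matrix, and let $\tilde K$ be computed from $(P,Px_1,\dots,Px_s)$ by any randomized rule. Suppose that, for the Gaussian kernel and every choice of $s$ points, $\dist_0(\tilde K,K)\le\eps$ with probability at least $1-\delta$. Then
\[
k\gtrsim s^2\eps^{-2}\log\delta^{-1}.
\]
\end{itemize}
\end{theorem}

The two parts match up to a constant when $\delta\le1/s$. Part (b) covers every oblivious random Fourier feature scheme with $k$ frequencies, whatever their law and weights. A nonlinear map that takes many measurements may nevertheless output few features.

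\begin{theorem}[Oblivious subspace embedding for the Gaussian kernel]\label{thm:feat}
For all integers $s,d\ge1$ there is a random map $z:\R^d\to\R^m$, with
\[
m\lesssim(s+\log\delta^{-1})\eps^{-2},
\]
that can be evaluated at $x$ in time $O(\nnz(x))+(s/\eps\delta)^{C}$ and has the following property. Fix any finite set of weighted points with Gaussian kernel matrix $K$, and any $\lambda\ge0$ with $s_\lambda(K)\le s$. Then, with probability at least $1-\delta$, the matrix $\tilde K_{ij}=\omega_i\omega_j\,z(x_i)\cdot z(x_j)$ satisfies $\dist_\lambda(\tilde K,K)\le\eps$.
\end{theorem}

In particular, for any $s$ points, $(1-\eps)K\preceq\tilde K\preceq(1+\eps)K$ with probability at least $1-\delta$. A comparison of ranks shows that this requires $m\ge s$.

\subsection{Ramifications of the main results}\label{sec:ram}

\paragraph{Noise-free Gaussian process regression.} Suppose that $\dist_0(\tilde K,K)\le\eps$ on the training points together with a test point $x$. The posterior variance $\sigma^2(x)$ is the minimum of $\|\delta_x-b\|^2$ over measures $b$ on the training points. It is therefore preserved within a factor $1\pm\eps$, however small it is.

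The posterior mean $F$ is preserved as well. Let $r,\tilde r$ be the minimizing measures $\delta_x-b$ for $K$ and $\tilde K$, and put $u=\tilde r-r$. Then $u$ is orthogonal to $r$ in the form $K$, and to $\tilde r$ in the form $\tilde K$. Hence $\|u\|^2=\langle u,\tilde r\rangle\le\eps\|u\|\|\tilde r\|$, where $\|\tilde r\|^2=\sigma^2(x)+\|u\|^2$. It follows that
\[
|\tilde F(x)-F(x)|=\Big|\int F\,du\Big|\le\frac{\eps}{\sqrt{1-\eps^2}}\,\sigma(x)\,\|F\|_{\mathcal H},
\]
where $\mathcal H$ is the reproducing kernel Hilbert space. The change in the prediction is thus an $O(\eps)$ fraction of the usual error bound.

\paragraph{Kernel distances.} Compose $z$ with a Gaussian projection to $O(\eps^{-2}\log\delta^{-1})$ dimensions. The result is a linear sketch of measures. It preserves the Gaussian kernel distance between two measures with at most $s/2$ atoms each within a factor $1\pm O(\eps)$, with probability $1-O(\delta)$. This removes the additive term of \cite{PT}, at a cost per point that is polynomial in $s$.

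\paragraph{The exponential kernel.} The weights $\omega_i=e^{|x_i|^2/2}$ turn the Gaussian kernel matrix into $(e^{x_i\cdot x_j})_{ij}$. Theorem~\ref{thm:feat} therefore covers this kernel too, with no bound on the norms of the points.

\subsection{Proof outline}\label{sec:outline}

We sketch the mechanism informally. For $n$ points and the Gaussian kernel, $\alpha^\top K\alpha=\int|f|^2d\gamma$, where $f(w)=\sum_j\alpha_je^{ix_j\cdot w}$ is a function of at most $n$ variables. Applying $P$ leaves $f$ unchanged and replaces the covariance $I$ of $\gamma$ by some $I+\Delta$. The density changes by a factor of about $\exp((w^\top\Delta w-\tr\Delta)/2)$.

The function $f$ can be extrapolated from $n$ equispaced samples, with a bound on the coefficients that does not involve the frequencies. Its growth therefore loses to the Gaussian window outside a ball of radius $O(\sqrt n)$. For a fixed $w$ in that ball, distortion $\eps/n$ makes the change of density $1+O(\eps)$. The main difficulty in Theorem~\ref{thm:char} is to control the exceptional $w$, where the change may be exponentially large, and to do so at all bandwidths.

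For Theorem~\ref{thm:dim} we write a measure on many points as an average of measures on $O(s)$ points. For Theorem~\ref{thm:feat} we reduce the dimension by a CountSketch, and then sample the window one coordinate at a time.

\section{Proof of Theorem~\ref{thm:char}}\label{sec:pf1}

\subsection{Exponential sums under a Gaussian window}\label{sec:window}

Let $1\le D\le n$, and let $E$ be the complex span of at most $n$ functions $w\mapsto e^{ix_j\cdot w}$ on $\R^D$, with $x_j\in\R^D$. This space is invariant under translations. We start with a form of Tur\'an's classical inequality; see \cite{Naz}, and \cite{CKPS,EMM} for related uses in learning.

\begin{lemma}\label{lem:extrap}
For every $v\in\R^D$ there are $c_0,\dots,c_{n-1}\in\mathbb C$ with $\sum_j|c_j|\le8^n$ such that
\[
f(w+2nv)=\sum_{j<n}c_jf(w+jv)\qquad\text{for all }f\in E,\ w\in\R^D.
\]
\end{lemma}

\begin{proof}
Put $\zeta_l=e^{ix_l\cdot v}$, repeating a frequency if there are fewer than $n$. Let $\sum_jc_j\zeta^j$ be the Newton interpolant of $\zeta^{2n}$ at $\zeta_1,\dots,\zeta_n$. The identity then holds for each exponential, and hence on $E$. The divided difference of order $j$ is a complete homogeneous symmetric polynomial with $\binom{2n}{j}$ unimodular terms. The coefficients of $\prod_{l\le j}(\zeta-\zeta_l)$ have absolute sum at most $2^j$. Thus $\sum_j|c_j|\le\sum_{j<n}\binom{2n}{j}2^j\le8^n$.
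\end{proof}

For $f\in E\setminus\{0\}$, define a probability measure and its barycenter by
\[
d\nu_f=\|f\|^{-2}|f|^2d\gamma,\qquad \bary(f)=\int w\,d\nu_f.
\]
Let $W$ be the closed convex hull of all the vectors $\pm\bary(f)$. For an orthonormal basis $(f_j)$ of $E$, put
\[
e^{\varphi(w)}=\sum_j|f_j(w)|^2=\max_{f\in E\setminus\{0\}}\frac{|f(w)|^2}{\|f\|^2},\qquad d\tau=\frac{e^{\varphi}}{\dim E}\,d\gamma.
\]
The function $\varphi$ is smooth. We call $\tau$ the \emph{leverage distribution} of $E$, and we use the same definition for other finite-dimensional subspaces of $L^2(\gamma)$. It is the average of the $\nu_{f_j}$, and
\begin{equation}\label{eq:dom}
\nu_f\le n\tau\qquad\text{for all }f\in E\setminus\{0\}.
\end{equation}
The next proposition describes $\tau$ through the set of gradients of its log-density, in the spirit of Eldan \cite{Eldan}.

\begin{proposition}\label{prop:window}
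\begin{itemize}
\item[(i)] Every $u\in W$ has $|u|\le6\sqrt n$, and $\nabla\varphi(w)\in W$ for all $w$.
\item[(ii)] The measure $\tau$ is the law of $g+u$, where $g\sim\gamma$ and $u$ is a random element of $W$, possibly dependent on $g$.
\item[(iii)] For $f\in E\setminus\{0\}$ and $0\le a\le1/8$, we have $\int e^{a|w|^2}d\nu_f\le e^{80an}$ and $\int|w|^2d\nu_f\le80n$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) A change of variables gives
\begin{equation}\label{eq:shift}
\|f(\cdot+v)\|^2=\|f\|^2e^{-|v|^2/2}\int e^{v\cdot w}\,d\nu_f.
\end{equation}
Write $\bary(f)=b\theta$ with $b\geq0$ and $|\theta|=1$, and put $A(y)=\log\|f(\cdot+y\theta)\|^2$. By \eqref{eq:shift}, the function $A(y)+y^2/2$ is convex and has slope $b$ at $0$. So $A'(y)\ge b-y$ for $y\ge0$. In particular, $A$ is nondecreasing on $[0,b]$, and $A(b)-A(b/2)\ge b^2/8$. On the other hand, Lemma~\ref{lem:extrap} with $v=b\theta/(2n)$ gives $A(b)\le A(b/2)+2n\log8$. Hence $b^2\le16n\log8\le36n$.

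Now fix $w$, and let the unit vector $f\in E$ attain the maximum that defines $\varphi(w)$. Testing with $f(\cdot-v)\in E$ gives
\[
\varphi(w+v)\ge\varphi(w)-\log\|f(\cdot-v)\|^2,
\]
with equality at $v=0$. The gradients in $v$ therefore agree at $0$, and \eqref{eq:shift} gives $\nabla\varphi(w)=\bary(f)$.

(ii) The Langevin equation $dX_t=(-X_t+\nabla\varphi(X_t))\,dt+\sqrt2\,dB_t$ has a smooth drift of linear growth, and its invariant law is $\tau$. If $X_0\sim\tau$, then
\[
X_T=e^{-T}X_0+\sqrt2\int_0^Te^{t-T}dB_t+\int_0^Te^{t-T}\nabla\varphi(X_t)\,dt
\]
has law $\tau$. The middle term has law $N(0,(1-e^{-2T})I)$. The last term lies in $W$, which is convex and contains $0$. Take a weak limit of the joint law of these two terms along a sequence $T\to\infty$.

(iii) By \eqref{eq:dom}, (i) and (ii),
\[
\int e^{|w|^2/8}d\nu_f\le n\,\E e^{(|g|^2+|u|^2)/4}\le n2^{n/2}e^{9n}\le e^{10n}.
\]
Both claims follow from Jensen's inequality.
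\end{proof}

We now relate this to kernel matrices. Consider at most $n$ points in a subspace of dimension $D\le n$ with orthonormal basis $U$, and identify them with their coordinates in $\R^D$. Put
\[
\Sigma=U^\top P^\top PU=I+\Delta,\qquad E_t=\spn\{e^{i\sqrt t\,x_j\cdot w}\}\quad(t>0),
\]
and let $\tau_t$ be the leverage distribution of $E_t$. Let $K_t$ be the matrix of the kernel $e^{-t|x|^2/2}$, and set $\eps_t=\dist_0(K_t^P,K_t)$, so that $\eps_0=0$. Integration in $t$ shows that $\dist_0(K^P,K)\le\sup_t\eps_t$ for every radial kernel. For $f=\sum_j\alpha_je^{i\sqrt t\,x_j\cdot w}$ with real $\alpha$, we have
\begin{equation}\label{eq:fourier}
\alpha^\top K_t\alpha=\|f\|^2,\qquad\alpha^\top K_t^P\alpha=\E|f(\Sigma^{1/2}g)|^2.
\end{equation}

Assume that $\|\Delta\|\le1/8$, and let $R$ be the density of $N(0,\Sigma)$ with respect to $\gamma$. Then $2\log R(w)=w^\top(\Delta-\Delta\Sigma^{-1}\Delta)w-\log\det\Sigma$, and so
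\begin{equation}\label{eq:Psi}
|\log R(w)|\le\Psi(w):=\tfrac12|w^\top\Delta w|+|\Delta w|^2+\tfrac12|\tr\Delta|+\tfrac12\|\Delta\|_F^2\le\|\Delta\|(|w|^2+n).
\end{equation}
Together with \eqref{eq:fourier} and Proposition~\ref{prop:window}(iii), this gives the deterministic bound
\begin{equation}\label{eq:det}
\eps_t\le\sup_{f\in E_t\setminus\{0\}}\int(e^\Psi-1)\,d\nu_f\le e^{81n\|\Delta\|}-1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:char}(a)}

We may assume that the $n$ points are distinct, after replacing repetitions by new points. The following lemma, proved in Appendix~\ref{app:scales}, reduces the continuum of bandwidths to a finite set. Let $\hat\tau_t$ be the law of $w/|w|$ when $w\sim\tau_t$.

\begin{lemma}\label{lem:scales}
For $0<\beta\le1/2$ there is a set $\mathcal T\subset(0,\infty)$, of size at most $(n/\beta)^C$, such that every $\hat\tau_t$ is within total variation distance $\beta$ of some $\hat\tau_{t'}$ with $t'\in\mathcal T$.
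\end{lemma}

Let $P$ be an $(\eta,\delta')$-JL map, where $\rho:=n\eta=c\eps\le1/200$. Let $\chi(v,w)$ be the indicator of $|v^\top\Delta w|>\eta|v||w|$. It depends only on the directions of $v$ and $w$. By polarization, $\E\chi(v,w)\le2\delta'$ for fixed $v,w$. Let $B$ be the set of $w$ such that $\chi(w,w)=1$, or $\chi(e_j,w)=1$ for some coordinate vector $e_j$.

\paragraph{A good event.} Apply Lemma~\ref{lem:scales} with $\beta=c_1n^{-8}$, where $c_1$ is a small constant. For each $t\in\mathcal T$, the sum of the three quantities in \eqref{eq:badmass} below has expectation at most $5n\delta'$. Markov's inequality and a union bound make all these sums at most $\beta$, outside an event of probability $5n|\mathcal T|\delta'/\beta$. By the lemma, we then have
\begin{equation}\label{eq:badmass}
\tau_t(B),\quad\iint\chi\,d\gamma\,d\tau_t,\quad\iint\chi\,d\tau_t\,d\tau_t\ \le\ 3\beta\qquad\text{for all }t>0.
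\end{equation}
Outside a further event of probability $2n^2\delta'$, all entries of $\Delta$ are at most $\eta$ in absolute value. In that case
\begin{equation}\label{eq:frob}
\|\Delta\|_F\le\rho,\qquad|\tr\Delta|\le\rho.
\end{equation}
The total failure probability is at most $\delta$ when $\delta'=\delta/n^C$. From now on we fix a matrix $P$ that satisfies \eqref{eq:badmass} and \eqref{eq:frob}. We also fix $t>0$ and take $E=E_t$, $\tau=\tau_t$.

\paragraph{An exponential moment.} We claim that
\begin{equation}\label{eq:expmom}
\int e^{2\Psi}d\tau\lesssim1.
\end{equation}
Consider the seminorm $h(v)=\max_{u\in W}|u^\top\Delta v|$. By Proposition~\ref{prop:window}(iii), \eqref{eq:dom} and $\|\Delta\|\le1$,
\[
h(v)\le\sup_f\int|w^\top\Delta v|\,d\nu_f\le9\sqrt n\,\eta|v|+J(v),\qquad J(v):=n|v|\int|w|\chi(v,w)\,\tau(dw).
\]
The Cauchy--Schwarz inequality and \eqref{eq:badmass} show that both $\int J\,d\gamma$ and $n\int J\,d\tau$ are at most $80n^3\sqrt{3\beta}\le1/2$. Consequently,
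\[
\E h(g)\le9\rho+\tfrac12\le1,\qquad\max_{u\in W}h(u)\le\sup_f\int h\,d\nu_f\le81\rho+\tfrac12\le1,
\]
where the second chain uses the convexity of $h$. For $u\in W$ we have $\sqrt{2/\pi}\,|\Delta u|=\E|u^\top\Delta g|\le\E h(g)$. So $|\Delta u|\le2$, and $h$ is $2$-Lipschitz. With $g,u$ as in Proposition~\ref{prop:window}(ii), it follows that
\[
2\Psi(g+u)\le|g^\top\Delta g|+2h(g)+4|\Delta g|^2+18.
\]
The right-hand side depends only on $g$. By (F5) and \eqref{eq:frob}, each of $e^{3|g^\top\Delta g|}$, $e^{6h(g)}$ and $e^{12|\Delta g|^2}$ has expectation $O(1)$. H\"older's inequality now gives \eqref{eq:expmom}.

\paragraph{Conclusion.} If $w\notin B$, then $|w^\top\Delta w|\le\eta|w|^2$ and $|\Delta w|^2\le n\eta^2|w|^2$. Hence $\Psi(w)\le\eta(|w|^2+n)$, and Proposition~\ref{prop:window}(iii) gives
\[
\int_{B^c}(e^\Psi-1)\,d\nu_f\le e^{81\rho}-1.
\]
On $B$ we use $e^\Psi-1\le\Psi e^\Psi$ and $\Psi\le\rho(|w|^2+n)$. By \eqref{eq:dom}, H\"older's inequality, Proposition~\ref{prop:window}(i)--(ii) and \eqref{eq:expmom},
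\[
\int_B(e^\Psi-1)\,d\nu_f\le n\rho\,\big\||w|^2+n\big\|_{L^4(\tau)}\,\tau(B)^{1/4}\,\|e^\Psi\|_{L^2(\tau)}\lesssim\rho n^2\beta^{1/4}\lesssim\rho.
\]
By \eqref{eq:det}, $\eps_t\le C\rho\le\eps$ for every $t$, provided that $c$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:char}(b)}

For $x\ne0$ and $h>0$, consider the finite difference $a=\sum_{j=0}^{n-1}(-1)^j\binom{n-1}{j}\delta_{jhx}$. By \eqref{eq:fourier}, with $g$ a scalar Gaussian,
\begin{equation}\label{eq:diff}
\|a\|^2=\psi(h|x|),\qquad\psi(r):=\E\big(2\sin(rg/2)\big)^{2n-2},\qquad\lim_{r\to0}\frac{\psi(r)}{r^{2n-2}}=(2n-3)!!.
\end{equation}
Likewise $\|Pa\|^2=\psi(h|Px|)$. For each $h$, the ratio $\|Pa\|^2/\|a\|^2$ lies in $[1-\eps,1+\eps]$ with probability at least $1-\delta$. By Fatou's lemma, the same is true of its limit as $h\to0$, which is $(|Px|^2/|x|^2)^{n-1}$. On that event, $|Px|^2/|x|^2$ is within $2\eps/(n-1)\le4\eps/n$ of $1$. \qed

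\section{Proof of Theorem~\ref{thm:dim}}\label{sec:pf2}

\subsection{The upper bound for few points}

Among many points, some small subsets will be badly distorted. We therefore need a moment bound in place of a probability bound.

\begin{proposition}\label{prop:moment}
Let $p\ge\max\{2,\log n\}$, and let $P$ be a Gaussian projection with $k\ge Cn^2p$. For any radial kernel and any set of at most $n$ points,
\[
\|\dist_0(K^P,K)\|_{L^p}\lesssim\sigma:=n\sqrt{p/k}.
\]
\end{proposition}

\begin{proof}
We use the notation of \S\ref{sec:window}, and first bound $\eps_t$ for a fixed $t>0$. Let $G$ be the event $\|\Delta\|\le1/32$.

Suppose that $G$ holds and $|w|^2>320n$. Then \eqref{eq:Psi} gives $\Psi\le2\|\Delta\||w|^2\le|w|^2/16$, and so
\[
e^\Psi-1\le64\|\Delta\|e^{3|w|^2/32}\le64\|\Delta\|e^{|w|^2/8-10n}.
\]
This region contributes at most $64\|\Delta\|$ to the integral in \eqref{eq:det}. On the remaining ball we apply H\"older's inequality and \eqref{eq:dom}. Since $n^{1/p}\le e$, we obtain on $G$
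\begin{equation}\label{eq:split}
\eps_t\le64\|\Delta\|+e\Big(\int_{|w|^2\le320n}(e^\Psi-1)^p\,d\tau_t\Big)^{1/p}.
\end{equation}

Fix $w$ in the ball. Apply (F1) to $w^\top\Delta w$ and to $\tr\Delta$, and apply (F2) to $\min\{\|\Delta\|,1\}$. With probability at least $1-6e^{-x}$,
\[
\Psi(w)\mathbf 1_G\lesssim n\sqrt{x/k}+nx/k+n^2/k\lesssim\sigma(1+x/p).
\]
Since $\sigma$ is at most a small constant, integration of this tail gives $\|\Psi(w)\mathbf 1_G\|_{L^{2p}}\lesssim\sigma$ and $\|e^{\Psi(w)}\mathbf 1_G\|_{L^{2p}}\lesssim1$. Thus $\|(e^{\Psi(w)}-1)\mathbf 1_G\|_{L^p}\lesssim\sigma$. By (F2), the $L^p$ norm of $\|\Delta\|\mathbf 1_G$ is also $O(\sigma)$. The measure $\tau_t$ does not depend on $P$, so \eqref{eq:split} and Fubini's theorem yield $\|\eps_t\mathbf 1_G\|_{L^p}\lesssim\sigma$.

Off $G$ we use a cruder estimate. The function $\varphi$ is $6\sqrt n$-Lipschitz, and $\E\varphi(g)\le\log n$ by Jensen's inequality. So $\varphi(w)\le\log n+6n+6\sqrt n|w|$. Moreover, $6\sqrt n|\Sigma^{1/2}g|\le|g|^2/4+36n\|\Sigma\|$. By \eqref{eq:fourier}, it follows that $\eps_t\le e^{8n+36n\|\Sigma\|}$ for every $P$. Fact (F2) gives $\Prob(\|\Sigma\|>8+4x/k)\le2e^{-x}$ and $\Prob(G^c)\le2e^{-ck}$. As $k\ge Cn^2p$, the Cauchy--Schwarz inequality gives
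\[
\|\eps_t\mathbf 1_{G^c}\|_{L^p}\lesssim e^{296n-ck/(2p)}\le e^{-ck/(4p)}\lesssim\sigma.
\]

It remains to integrate over $t$. We may discard repeated points, so that $K$ is invertible. If $\alpha^\top K\alpha=1$, then $\alpha^\top K_t\alpha\,\mu(dt)$ is a probability measure, and $\alpha^\top K_t\alpha\le\tr(K^{-1}K_t)$. Therefore
\[
|\alpha^\top(K^P-K)\alpha|^p\le\Big(\int\eps_t\,\alpha^\top K_t\alpha\,\mu(dt)\Big)^p\le\int\eps_t^p\tr(K^{-1}K_t)\,\mu(dt).
\]
The last expression does not involve $\alpha$, and its expectation is at most $n(C\sigma)^p\le(eC\sigma)^p$.
\end{proof}

\subsection{The upper bound for many points}\label{sec:many}

It suffices to treat $\lambda>0$. Indeed, $s_\lambda\le s_0$, and as $\lambda\downarrow0$ the events \eqref{eq:spectral} decrease to the event for $\lambda=0$. We choose landmarks by a standard determinantal argument; see, for instance, \cite{DKM}.

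\begin{lemma}\label{lem:landmarks}
Let $K$ be the Gram matrix of $a_1,\dots,a_N$, and let $\lambda>0$. There is a set $S$ of indices such that the residuals $r_i$ of the $a_i$, after orthogonal projection onto $\spn\{a_j:j\in S\}$, satisfy
\[
|S|+\lambda^{-1}\sum_i\|r_i\|^2\le2s_\lambda(K).
\]
\end{lemma}

\begin{proof}
Draw $S$ with probability $Q(S)=\det(K_S/\lambda)/\det(I+K/\lambda)$, where $K_S$ is the principal submatrix. Differentiating $\det(I+yK/\lambda)=\sum_Sy^{|S|}\det(K_S/\lambda)$ at $y=1$ gives $\E|S|=s_\lambda(K)$. If $Q(S)>0$ and $i\notin S$, then $\|r_i\|^2=\det K_{S\cup\{i\}}/\det K_S$. This means that $Q(S)\|r_i\|^2=\lambda Q(S\cup\{i\})$. Hence $\E\|r_i\|^2\le\lambda\Prob(i\in S)$, and we sum over $i$.
\end{proof}

We now apply Maurey's sampling argument \cite{Pisier}. The outcome parallels the passage from rank to stable rank for linear sketches in \cite{CNW}.

Take $S$ from the lemma. If all the $r_i$ vanish, then $\dist_\lambda(K^P,K)\le\dist_0(K_S^P,K_S)$, and we put $T=S$ below. Otherwise, draw indices $i_1,\dots,i_{2s}$ independently with probabilities $q_i=\|r_i\|^2/\sum_j\|r_j\|^2$. For $a=\sum_i\alpha_ia_i$, put
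\[
\tilde a=\sum_i\alpha_i(a_i-r_i)+\frac1{2s}\sum_{l=1}^{2s}\frac{\alpha_{i_l}}{q_{i_l}}\,r_{i_l}.
\]
Then $\E\tilde a=a$, and
\[
\E\|\tilde a\|^2\le\|a\|^2+\frac{|\alpha|^2}{2s}\sum_j\|r_j\|^2\le\alpha^\top(K+\lambda I)\alpha.
\]
Let $\tilde a'$ be an independent copy. Both measures are supported on the points indexed by the set $T$ that consists of $S$ and all sampled indices. We have $|T|\le6s$, and the law of $T$ depends on neither $\alpha$ nor $P$. For fixed $P$, bilinearity gives
\[
\big|\|Pa\|^2-\|a\|^2\big|=\big|\E[\langle P\tilde a,P\tilde a'\rangle-\langle\tilde a,\tilde a'\rangle]\big|\le\E\big[\dist_0(K_T^P,K_T)\,\|\tilde a\|\,\|\tilde a'\|\big].
\]
By the Cauchy--Schwarz inequality,
\[
\dist_\lambda(K^P,K)\le\big(\E_T\dist_0(K_T^P,K_T)^2\big)^{1/2}.
\]
Take $n=6s$ and $p=\log(6s/\delta)$. Jensen's inequality and Proposition~\ref{prop:moment} bound the $L^p$ norm of the left-hand side by $Cs\sqrt{p/k}\le\eps/e$. Markov's inequality then bounds the failure probability by $e^{-p}\le\delta$. This proves part (a). \qed

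\subsection{The lower bound}

Put $n=s$ and $b=8\eps/(n-1)\le4$. Consider the two hypotheses $x=g/\sqrt d$ and $x=e^bg/\sqrt d$, where $g$ is standard Gaussian in $\R^d$. By the usual $\chi^2$ tail bounds and the assumption on $d$, we have $|\log(|g|/\sqrt d)|\le b/4$ with probability at least $1-\delta$. On this event, $(2n-2)\log|x|$ is at most $4\eps$ under the first hypothesis and at least $12\eps$ under the second.

By \eqref{eq:diff}, we can fix $h>0$ so small that
\[
1-\eps\le\frac{\psi(hr)}{(2n-3)!!\,(hr)^{2n-2}}\le1\qquad\text{for }0<r\le e^5.
\]
Run the rule on the points $jhx$, $0\le j<n$. Their images are determined by $Px$. With $\alpha_j=(-1)^j\binom{n-1}{j}$, compute
\[
\log\frac{\alpha^\top\tilde K\alpha}{(2n-3)!!\,h^{2n-2}}.
\]
With probability at least $1-2\delta$, this statistic is at most $5\eps$ under the first hypothesis and at least $9\eps$ under the second. So the hypotheses can be distinguished from $(P,Px)$ with error probabilities that sum to at most $4\delta$.

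Given $P$, the two laws of $Px$ are centered Gaussians of rank at most $k$ whose covariances differ by the factor $e^{2b}$. Their Kullback--Leibler divergence is at most $k(e^{2b}-1-2b)/2\le Ckb^2$. The Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $Ckb^2\ge\log(1/8\delta)\ge\frac14\log\delta^{-1}$, which proves part (b). \qed

\section{Proof of Theorem~\ref{thm:feat}}\label{sec:pf3}

In this section the kernel is Gaussian. We fix the parameters
\[
n=2s+2,\qquad\eta^2=c\eps^2\delta/s^2,\qquad k=\lceil n^4/\eta^2\rceil,\qquad M=\lceil kn^2/\eta^2\rceil.
\]

\subsection{Sampling in dimension one}

Sharper bounds of the following type are proved in \cite{EMM}. The version we need follows quickly from \S\ref{sec:window}.

\begin{lemma}\label{lem:oned}
Let $q$ be the density of $N(0,36n)$. Every $f(w)=\sum_{j\le n}c_je^{iy_jw}$ with real $y_j$ satisfies
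\[
|f(w)|^2\gamma(w)\lesssim n^2q(w)\|f\|^2\qquad\text{for all }w\in\R.
\]
\end{lemma}

\begin{proof}
Put $L=6\sqrt n$ and $\ell=e^\varphi\gamma$. It suffices to show that $\ell\lesssim n^2q$. We have $\int\ell\le n$, and $|(\log\ell)'(w)+w|\le L$ by Proposition~\ref{prop:window}(i). So $\log\ell$ is $2L$-Lipschitz on $[-L,L]$, and integration over a subinterval of length $1/L$ shows that $\ell\le e^2nL$ there. Integrating the derivative bound outwards gives, for all $w$,
\[
\ell(w)\le e^2nL\,e^{-(|w|-L)_+^2/2}\le e^3nL\,e^{-w^2/(2L^2)}\lesssim n^2q(w).\qedhere
\]
\end{proof}

\subsection{Sampling in high dimensions}

We multiply the one-dimensional samples and compress after each factor, as in the tensor sketches of \cite{Ahle,RaRa}. For $l\le k$ and $b\le M$, draw $w_{lb}$ with density $q$. Let $G_1,\dots,G_k$ be $M\times M$ Gaussian projections. All these variables are independent. For $y\in\R^k$, define $Z_0(y)=e_1\in\mathbb C^M$ and
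\[
\big(Z_l(y)\big)_b=\sqrt{\gamma(w_{lb})/q(w_{lb})}\;e^{iw_{lb}y_l}\,\big(G_lZ_{l-1}(y)\big)_b.
\]
Put $Z=Z_k$, and identify $\mathbb C^M$ with $\R^{2M}$.

\begin{lemma}\label{lem:chain}
If $a,a'$ are supported on a common set of at most $n$ points of $\R^k$, then
\[
\E\big(Z(a)\cdot Z(a')-\langle a,a'\rangle\big)^2\lesssim\eta^2\|a\|^2\|a'\|^2.
\]
\end{lemma}

\begin{proof}
By scaling and polarization we may take $a'=a=\sum_j\alpha_j\delta_{y^{(j)}}$. Define
\[
F_l(w_{l+1},\dots,w_k)=\sum_j\alpha_jZ_l(y^{(j)})\exp\Big(i\sum_{r>l}w_ry^{(j)}_r\Big),\qquad X_l=\int|F_l|^2d\gamma.
\]
Thus $X_0=\|a\|^2$ and $X_k=|Z(a)|^2$. Condition on the first $l-1$ stages, and let $g_b$ be row $b$ of $G_l$. Then $X_l$ is the sum of the $M$ independent variables
\[
Y_b=\frac{\gamma(w_{lb})}{q(w_{lb})}\int|g_b^\top F_{l-1}(w_{lb},w')|^2\,\gamma(dw').
\]
The conditional mean $Q_b=\E[Y_b\mid g_b]=\int|g_b^\top F_{l-1}|^2d\gamma$ is a nonnegative quadratic form in a Gaussian vector. So $\E Q_b=X_{l-1}/M$ and $\E Q_b^2\le3(X_{l-1}/M)^2$.

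For fixed $g_b$ and $w'$, the function $w\mapsto g_b^\top F_{l-1}(w,w')$ is an exponential sum with at most $n$ terms. Lemma~\ref{lem:oned} therefore gives $Y_b\lesssim n^2Q_b$, and hence $\E Y_b^2\lesssim n^2\E Q_b^2$. It follows that $(X_l)$ is a martingale with $\E X_l^2\le(1+Cn^2/M)\E X_{l-1}^2$. The variance of $X_k$ is at most $((1+Cn^2/M)^k-1)X_0^2\lesssim\eta^2X_0^2$.
\end{proof}

Our feature map is
\[
z(x)=\Gamma Z(Px),
\]
where $P\in\R^{k\times d}$ is a CountSketch and $\Gamma\in\R^{m\times2M}$ is a Gaussian projection with $m=\lceil C(s+\log\delta^{-1})\eps^{-2}\rceil$ rows. The three maps are independent. An evaluation costs $O(\nnz(x)+kM^2+mM)$ operations, as required.

As in \S\ref{sec:many}, we may assume that $\lambda>0$. Take $S$ from Lemma~\ref{lem:landmarks}. Let $\Xi$ be the family that consists of an orthonormal basis of $\spn\{a_j:j\in S\}$ and the measures $r_i/\sqrt\lambda$. Then $\sum_{\xi\in\Xi}\|\xi\|^2\le2s$. Separating projections from residuals gives a linear map $\alpha\mapsto\theta$ with
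\begin{equation}\label{eq:frame}
\sum_i\alpha_ia_i=\sum_{\xi\in\Xi}\theta_\xi\,\xi,\qquad|\theta|^2\le\alpha^\top(K+\lambda I)\alpha.
\end{equation}

Let $V=\spn\{x_j:j\in S\}$, and let $G$ be the event that the matrix $\Delta$ of the subspace $V$ has norm at most $1/(200n)$. By (F4), $\Prob(G^c)\lesssim n^4/k\le\eta^2$. On $G$, the bound \eqref{eq:det} gives $\|Pa\|^2\le2\|a\|^2$ for every measure $a$ with at most $n$ atoms, all lying in $V$. Write
\[
\mathcal E(a,a')=Z(Pa)\cdot Z(Pa')-\langle a,a'\rangle.
\]

\begin{lemma}\label{lem:entry}
For $\xi,\xi'\in\Xi$, we have $\E[\mathcal E(\xi,\xi')^2\mathbf 1_G]\lesssim\eta^2\|\xi\|^2\|\xi'\|^2$.
\end{lemma}

\begin{proof}
We first show that there are random variables $T_\xi\ge0$ such that
\begin{equation}\label{eq:crude}
\|P\xi\|^2\lesssim(1+T_\xi)\|\xi\|^2\ \text{ on }G,\qquad\E T_\xi^2\le2/k.
\end{equation}
If $\xi$ is supported in $V$, take $T_\xi=0$. Otherwise, after scaling, $\xi=\delta_x-b$, where $b$ is supported on the landmarks and $x=v+y$ with $v\in V$ and $0\ne y\perp V$. In \eqref{eq:fourier}, condition on the component of $w$ in $V$. The conditional variance of the exponential sum of $\xi$ is $1-e^{-|y|^2}$, so $\|\xi\|^2\ge1-e^{-|y|^2}$. Therefore
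\[
\|\delta_x-\delta_v\|^2=2(1-e^{-|y|^2/2})\le2\|\xi\|^2,\qquad\|\delta_v-b\|\le3\|\xi\|.
\]
Put $T_\xi=\big||Py|^2/|y|^2-1\big|$, so that $\E T_\xi^2\le2/k$ by (F4). The concavity of $r\mapsto1-e^{-r}$ gives $\|P(\delta_x-\delta_v)\|^2\le(1+T_\xi)\|\delta_x-\delta_v\|^2$. The measure $\delta_v-b$ has at most $n$ atoms, all in $V$, so on $G$ its squared norm at most doubles. This proves \eqref{eq:crude}.

Now normalize $\|\xi\|=\|\xi'\|=1$. Together these measures have at most $n$ atoms. Let $\Delta$ refer to the span of those atoms. If $\|\Delta\|\le1/(200n)$, then \eqref{eq:det} gives $|\langle P\xi,P\xi'\rangle-\langle\xi,\xi'\rangle|\lesssim n\|\Delta\|$. By (F4), $n\|\Delta\|$ has second moment $O(n^4/k)$. The opposite event has probability $O(n^4/k)$, and on its intersection with $G$ the squared error is $O(1+T_\xi^2+T_{\xi'}^2)$ by \eqref{eq:crude}. Hence
\[
\E\big[(\langle P\xi,P\xi'\rangle-\langle\xi,\xi'\rangle)^2\mathbf 1_G\big]\lesssim n^4/k\le\eta^2.
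\]
Finally, apply Lemma~\ref{lem:chain} to $P\xi,P\xi'$ conditionally on $P$, and note that $\E[\|P\xi\|^2\|P\xi'\|^2\mathbf 1_G]\lesssim1$ by \eqref{eq:crude}.
\end{proof}

By the lemma, the restrictions to $G$ of $(\sum_{\xi,\xi'}\mathcal E(\xi,\xi')^2)^{1/2}$ and $\sum_\xi|\mathcal E(\xi,\xi)|$ both have $L^2$ norm $O(s\eta)$. Our choice of $\eta$ and Markov's inequality show that, with probability at least $1-\delta/2$,
\[
\sum_{\xi,\xi'}\mathcal E(\xi,\xi')^2\le\eps^2/4,\qquad\sum_\xi|Z(P\xi)|^2\le3s.
\]
Let $\Phi$ be the matrix with columns $Z(Pa_i)$, and put $Y=\Phi(K+\lambda I)^{-1/2}$. By \eqref{eq:frame}, the first inequality gives $\dist_\lambda(\Phi^\top\Phi,K)\le\eps/2$, and so $\|Y\|^2\le2$. Again by \eqref{eq:frame}, $Y$ is the product of the matrix with columns $Z(P\xi)$ and a contraction. The second inequality thus gives $\|Y\|_F^2\le3s$.

Fact (F3) now shows that $\|Y^\top\Gamma^\top\Gamma Y-Y^\top Y\|\le\eps/2$ with conditional probability at least $1-\delta/2$. Since $\tilde K=\Phi^\top\Gamma^\top\Gamma\Phi$, we conclude that $\dist_\lambda(\tilde K,K)\le\eps$. \qed

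\section{Discussion}\label{sec:disc}

The full spectrum of a Gaussian kernel matrix can be preserved obliviously, however ill-conditioned the matrix is. For linear maps, the worst case is essentially a tight cluster on a line, where a finite difference raises the distortion of one squared length to the power $n-1$. Once lengths are accurate enough to survive this, every configuration and every radial kernel is preserved.

Several points remain open. For constant failure probability, the bounds of Theorem~\ref{thm:dim} differ by a factor $\log s$. The polynomial in Theorem~\ref{thm:feat} has a high degree, which we have not tried to reduce; for data of small radius and a moderate ridge, the sketch of \cite{Ahle} is much faster. Our feature map covers the Gaussian and exponential kernels, but not all radial kernels. Lastly, the running times assume exact arithmetic, and we make no claim about the precision needed to resolve very small eigenvalues.

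\appendix
\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

Recall that the $n\ge2$ points are distinct, so $\dim E_t=n$. We use continuity near the scales of the pairwise distances. Between those scales, we use the fact that tight clusters of exponentials behave like polynomials, which is familiar from the flat limit of kernel matrices \cite{BU}.

\paragraph{Nearby scales.} Let $t'=e^\sigma t$ with $|\sigma|\le1/10$. Let $R$ be the density of $N(0,e^\sigma I)$ with respect to $\gamma$, and put $\Delta=(e^\sigma-1)I$. The image of $\tau_{t'}$ under $w\mapsto e^{\sigma/2}w$ has the $\gamma$-density
\[
\frac{R(w)}n\max_{f\in E_t\setminus\{0\}}\frac{|f(w)|^2}{\int|f|^2R\,d\gamma}.
\]
By \eqref{eq:Psi} and Proposition~\ref{prop:window}(iii), its density with respect to $\tau_t$ is at least $1-\|\Delta\|(82n+|w|^2)$. Dilation does not change directions. Integrating against $\tau_t$, we obtain
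\begin{equation}\label{eq:lip}
d_{\mathrm{TV}}(\hat\tau_t,\hat\tau_{t'})\lesssim n|\sigma|.
\end{equation}

Put $\zeta=c\beta/n$ and $r=\zeta(20n^2)^{-n}$. Call $t$ \emph{critical} if $r\le\sqrt t\,|x_i-x_j|\le1/r$ for some $i\ne j$. In the variable $\log t$, the critical set is a union of fewer than $n^2$ intervals of length $4\log(1/r)\lesssim n\log(n/\beta)$. By \eqref{eq:lip}, it has a net of size $(n/\beta)^C$.

The complement consists of at most $n^2$ intervals. Fix one of them, $\mathcal I$. On $\mathcal I$, the relation $\sqrt t\,|x_i-x_j|<r$ does not depend on $t$. It is an equivalence relation, because $2r<1/r$. Choose a point $x_A$ in each class $A$, and put
\[
F_{A,t}=\spn\{e^{i\sqrt t(x_j-x_A)\cdot w}:j\in A\},\qquad\text{so that}\qquad E_t=\sum_Ae^{i\sqrt t\,x_A\cdot w}F_{A,t}.
\]

\paragraph{Each cluster is nearly polynomial.} For a unit vector $\theta$, let $T$ be the restriction of the derivative $\partial_\theta$ to $F_{A,t}$. Its eigenvalues are imaginary and have modulus at most $r$. Gaussian integration by parts gives $2\operatorname{Re}\langle Tf,f\rangle=\|f\|^2\,\theta\cdot\bary(f)$, so $\|T+T^*\|\le6\sqrt n$ by Proposition~\ref{prop:window}(i). In an orthonormal basis in which $T$ is upper triangular, its strictly upper triangular part agrees with that of $T+T^*$. That part has Frobenius norm at most $6n/\sqrt2$. Hence $\|T\|\le6n$. The Cayley--Hamilton theorem now gives
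\[
\|T^n\|\le(6n+r)^n-(6n)^n\le r(7n)^n.
\]
By polarization, every partial derivative of order $n$ has norm at most $r(7en)^n$ on $F_{A,t}$.

Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials of degree less than $n$. The sum of $\|\partial_{j_1}\cdots\partial_{j_n}f\|^2$ over all $D^n\le n^n$ index tuples counts the squared norm of the Hermite component of degree $l$ with weight $l(l-1)\cdots(l-n+1)$. It therefore dominates $\|f-\Pi f\|^2$. Thus
\begin{equation}\label{eq:poly}
\|f-\Pi f\|\le n^{n/2}r(7en)^n\|f\|\le\zeta\|f\|\qquad\text{for }f\in F_{A,t}.
\end{equation}

\paragraph{Different clusters are nearly orthogonal.} Take unit vectors $f\in F_{A,t}$ and $f'\in F_{A',t}$ with $A\neq A'$. Put $v=\sqrt t(x_A-x_{A'})$, so that $|v|>1/r$. Integrate by parts in the direction of $v$, and use $\|T\|\le6n$ and Proposition~\ref{prop:window}(iii). This gives
\[
\Big|\int e^{iv\cdot w}f\overline{f'}\,d\gamma\Big|\le r(12n+9\sqrt n)\le\zeta.
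\]
Choose an orthonormal basis of each $F_{A,t}$. After modulation, these bases together form a basis of $E_t$ whose Gram matrix is within $n\zeta$ of the identity. By \eqref{eq:poly}, the image under $\Pi$ of the basis of $F_{A,t}$ is a basis of $\Pi F_{A,t}$ whose Gram matrix is within $\zeta^2$ of the identity.

If a basis has a Gram matrix within $\zeta'\le1/2$ of the identity, then its sum of squared moduli agrees pointwise with that of an orthonormal basis up to a factor $1\pm2\zeta'$. Also, $\int\big||f|^2-|\Pi f|^2\big|d\gamma\le2\zeta$ for unit $f\in F_{A,t}$. Let $\tau^\circ_{A,t}$ be the leverage distribution of $\Pi F_{A,t}$. We conclude that
\begin{equation}\label{eq:decouple}
d_{\mathrm{TV}}(\tau_t,\tau_t^\circ)\le Cn\zeta\le\beta/4,\qquad\tau_t^\circ:=\sum_A\frac{|A|}n\,\tau^\circ_{A,t}.
\end{equation}

\paragraph{The polynomial model moves along a short curve.} By the generating function of the Hermite polynomials, $\Pi e^{i\sqrt t\,y\cdot w}$ equals $e^{-t|y|^2/2}$ times a polynomial in $\sqrt t$ of degree less than $n$. So, for $t\in\mathcal I$, the space $\Pi F_{A,t}$ has a basis $(p_j)_{j\in A}$ that depends polynomially on $\sqrt t$. The determinant
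\[
Q_t(w_1,\dots,w_{|A|})=\det\big(p_j(w_l)\big)_{j,l}
\]
is a polynomial in $\sqrt t$ of degree less than $n^2$. It takes nonzero values in a finite-dimensional subspace of $L^2(\gamma^{\otimes|A|})$. Almost every real hyperplane through the origin therefore meets the spherical curve $Q_t/\|Q_t\|$, $t\in\mathcal I$, at most $n^2$ times. By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with such a hyperplane. Our curve thus has length at most $\pi n^2$.

Expanding the determinant in an orthonormal basis shows that $\tau^\circ_{A,t}$ is the first marginal of $\|Q_t\|^{-2}|Q_t|^2d\gamma^{\otimes|A|}$. For unit vectors $Q,Q'$, the measures with densities $|Q|^2$ and $|Q'|^2$ are within total variation distance $\|Q-Q'\|$. Hence the curve $t\mapsto\tau_t^\circ$ has length at most $\pi n^2$ in total variation on $\mathcal I$, and it has a $\beta/2$-net of size $O(n^2/\beta)$. By \eqref{eq:decouple}, the same values of $t$ give a $\beta$-net for $\tau_t$, and therefore for $\hat\tau_t$. We take $\mathcal T$ to be the union of these nets over all $\mathcal I$, together with the net for the critical set. \qed

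\end{document}
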